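\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\numberwithin{equation}{section}

\title[Optimal mountain passes on eigenvalue surfaces]{Optimal mountain passes on eigenvalue surfaces, and a partition theorem for matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

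\begin{abstract}
Let $f(x)$ be the smallest eigenvalue of an $n\times n$ Hermitian matrix that depends polynomially on a fixed number $k$ of real parameters. We give a randomized level set algorithm that finds a globally optimal mountain pass of $f$ between any two points, to accuracy $\epsilon$, in $n^{\beta}\log^{O(1)}(1/\epsilon)$ bit operations. Here $\beta$ is any number larger than both $k$ and the exponent of matrix multiplication. No smoothness or nondegeneracy is assumed. In particular, a whole pseudospectrum, and the level at which any two of its components join, can be computed to high accuracy in nearly matrix multiplication time. The main tool is a polynomial partitioning theorem for linear systems. Up to logarithmic factors, it splits the parameter space into $r^{k}$ cells, on each of which the solution of a system of order $n$ stays close to a subspace of dimension $n/r$.
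\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The objects to be computed are the following.

\begin{defn}
(Mountain pass level) Let $Q=[-1,1]^{k}$, let $f:Q\to\R$ be continuous, and let $a,b\in Q$. The \emph{mountain pass level} is
\[
c=\inf_{\gamma}\max_{0\leq t\leq1}f(\gamma(t)),
\]
where $\gamma$ ranges over the paths in $Q$ from $a$ to $b$. A path on which $f\leq c+\epsilon$ is an \emph{$\epsilon$-optimal mountain pass}. A point $\bar{x}$ with $f(\bar{x})=c$ is a \emph{bottleneck} if $a$ and $b$ lie in $\{x\in Q:f(x)<c\}$ and $\bar{x}$ is in the closures of both of their path components in that set. We write $\lev_{\leq l}f=\{x\in Q:f(x)\leq l\}$.
\end{defn}

Mountain passes give solutions of nonlinear differential equations \cite{AR73,CM93} and activation energies of chemical reactions. Brereton and Pang \cite{BP12} ask two things of a mountain pass algorithm: fast convergence near a nondegenerate saddle point (their principle (P1)), and global convergence to a saddle point of mountain pass type (their principle (P2)). A bottleneck is such a saddle point, and it is the one that determines $c$. In their experiment, their level set algorithm heads for a different saddle point, and they remark that the optimal pass may be hard for any method to find.

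The work in \cite{BP12,LP11} was motivated by the function $z\mapsto\sigma_{\min}(A-zI)$, whose sublevel sets are the pseudospectra of the matrix $A$. The mountain pass level between two eigenvalues is the level at which their pseudospectral components join. The lowest of these levels is Wilkinson's distance from $A$ to a matrix with a multiple eigenvalue \cite{AB05}. Lewis and Pang \cite{LP11} explicitly leave the global mountain pass problem for this function unsolved. We treat it as a member of a larger class.

\begin{defn}\label{def:surface}
(Eigenvalue surface) Let $H(x)=\sum_{|\alpha|\leq e}x^{\alpha}H_{\alpha}$, where $e\geq1$ and the $H_{\alpha}$ are Hermitian $n\times n$ matrices, scaled so that $\sum_{\alpha}\|H_{\alpha}\|\leq1$. Its \emph{eigenvalue surface} is the function $f(x)=\lambda_{\min}(H(x))$ on $Q$.
\end{defn}

This class contains the squared smallest singular value of any square or rectangular matrix polynomial, and the ground state energy of a Hamiltonian that is polynomial in $k$ coordinates. Such a function can be nonsmooth, and its level sets can have on the order of $n^{k}$ holes. Three kinds of methods are available.

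\subsection*{Local methods}
One can deform a path \cite{CM93}, bisect between basins of attraction \cite{BT07}, or bring two components of a level set together \cite{LP11,BP12}. For pseudospectra there are also Newton methods \cite{ABBO11}. None of these guarantees that the saddle point found is the right one. The recent survey \cite{NP26} makes this point about the iterative methods for Wilkinson's problem.

\subsection*{Grid and subspace methods}
Pseudospectra are usually drawn by evaluation on a grid \cite{Tre99}. Guaranteed accuracy $\epsilon$ then takes about $\epsilon^{-k}$ evaluations. Reduced basis methods replace the matrix by its compression to a subspace \cite{SK16}, possibly with different subspaces on different parts of the domain \cite{EPR10}. We know of no worst case bound for them that is comparable to the one proved here.

\subsection*{Algebraic methods}
For $k=1$, all crossings of a level come from one eigenvalue problem, as in \cite{Bye88}. For $k=2$, one can expand $\det(H(x)-lI)$ and compute the topology of the resulting curve. The bound in \cite{MSW15} then gives about $n^{6}$ bit operations. See \cite{UKG23} for an elimination method for Wilkinson's problem.

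\medskip
Our first contribution is a level set algorithm that finds $c$ and an $\epsilon$-optimal mountain pass of any eigenvalue surface in
\[
n^{\beta}\big(e+\log(n/\epsilon)\big)^{O(1)}
\]
bit operations (Theorem \ref{thm:pass}). Here $\beta>\max(k,\omega)$ is arbitrary, and $\omega$ is the exponent of matrix multiplication. For the same cost it locates the bottleneck of a linear perturbation of $f$ of size $\epsilon$ (Theorem \ref{thm:saddle}). For $k=2$, solving the global problem therefore has the same exponent in $n$ as the best known way to evaluate $f$ accurately at a single point. The algorithm constructs entire level sets (Theorem \ref{thm:level}), so it also computes whole pseudospectra (Corollary \ref{cor:pseudo}).

Our second contribution is the partition theorem behind the algorithm (Theorem \ref{thm:partition}). If $H$ is diagonal, a level set is bounded by $n$ hypersurfaces of low degree. Cuttings \cite{CF90} and polynomial partitions \cite{GK15,Gut15} then divide space into $O(r^{k})$ cells, each crossed by $O(n/r)$ of the hypersurfaces. For general $H$ there is just one hypersurface, of high degree, and no set of objects to distribute among the cells. We show that the same counts hold, up to logarithmic factors, when subsets are replaced by subspaces.

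Several ingredients are borrowed. The recursion is the usual one for cuttings. The spaces $\cN_{d}$ in Section \ref{sec:partition} are null spaces of block Macaulay matrices, whose shift structure is used for multiparameter eigenvalue problems in \cite{VDM22}. Our rescaling of a polynomial basis is modeled on Forster's transformation \cite{For02} and operator scaling \cite{Gur04}. The use of random hyperplanes to produce cells of small diameter is as in \cite{PV14}.

\subsection{Outline of paper}
Section \ref{sec:tools} lists the known results that we use. Section \ref{sec:partition} proves the partition theorem, and Section \ref{sec:level} applies it recursively to compute level sets. Section \ref{sec:global} obtains the optimal mountain pass and the bottleneck, and specializes to pseudospectra.

\section{Basic tools}\label{sec:tools}

In this section, we fix conventions and state three known results.

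The numbers $k\geq1$ and $\beta>\max(k,\omega)$ are fixed, as is a number $\delta>0$ with $k+\delta\leq\beta$. Implied constants depend only on these. Norms are Euclidean or spectral unless marked otherwise, and $\|\cdot\|_{F}$ is the Frobenius norm. Time is measured in bit operations, and input matrices are read to as many bits as needed. The \emph{size} of a polynomial or semialgebraic set is the bit length of a quantifier-free description in which all coefficients are listed.

\begin{itemize}
\item[(T1)] (Linear algebra) Consider matrices of order at most $s$ whose entries have at most $m$ bits before and after the binary point. Each of the following takes time $s^{\beta}(m+\log s)^{O(1)}$. A product can be computed exactly. An inverse of norm at most $2^{m}$ can be computed to accuracy $2^{-m}$ \cite{DDH07}. For Hermitian $Z$, with probability at least $1-2^{-m}$, one can compute a real diagonal matrix $D$ and a matrix within $2^{-m}$ of a unitary $W$ with $\|W^{*}ZW-D\|\leq2^{-m}$ \cite{BGKS23,Sha24}.

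\item[(T2)] (Semialgebraic sets \cite{BPR06}) With a bounded number of variables, polynomial time suffices to eliminate quantifiers, test emptiness, list the sign vectors that occur, find a point of a set (a rational one if the set is open), describe the connected components, and join two points of a component by a semialgebraic path. The number and degrees of the output polynomials are polynomial in those of the input, whatever the real coefficients. Also, $m$ polynomials of degree at most $r$ take $O(mr)^{k}$ sign vectors in $\{-,0,+\}^{m}$ on $\R^{k}$.

\item[(T3)] (Sampling \cite{HW87,BEHW89}) Consider a family of events in a discrete probability space, each of probability at least $\kappa$. Suppose the family cuts out at most $\pi(m)$ subsets from any $m$ points. If $m\geq8/\kappa$, then $m$ independent samples hit every event of the family, except with probability at most $2\pi(2m)2^{-\kappa m/2}$.
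\end{itemize}

\begin{defn}
(Arrangement) An \emph{arrangement} is a list $P_{1},\dots,P_{m}$ of nonzero real polynomials on $\R^{k}$, no $k+1$ of which have a common zero. It has one \emph{cell}
\[
\{x\in Q:\sigma_{i}P_{i}(x)\geq0\text{ for all }i\}
\]
for each $\sigma\in\{\pm1\}^{m}$ such that all these inequalities are strict at some interior point of $Q$.
\end{defn}

\begin{lem}\label{lem:overlay}
(Overlay of arrangements) The cells of an arrangement cover $Q$. Given two arrangements, possibly equal, of at most $m$ polynomials of degree at most $r$, there are $O(mr)^{k}$ pairs consisting of a cell of the first and a cell of the second that intersect.
\end{lem}

\begin{proof}
The union of the cells is closed and dense in $Q$. The sign vector of a point has at most $k$ zeros in each arrangement. So it determines the cells that contain the point, and there are at most $2^{k}$ of them in each arrangement. Now count the sign vectors of the combined list by (T2).
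\end{proof}

\section{A partition theorem for parametric linear systems}\label{sec:partition}

In this section, we approximate the solutions of a linear system by a different subspace on each cell of an arrangement. No symmetry is needed.

\begin{assumption}\label{ass:system}
(Parametric linear system) Let $M(x)$ be an $s\times s$ matrix polynomial of degree at most $e$ with $M(0)=I$, and let $B\in\C^{s\times q}$ and $C\in\C^{n\times s}$. Let $r$ and $L\geq2$ be integers with $1\leq n,q,r\leq s\leq2^{L}$ and $1\leq e\leq L$. Assume that all coefficients have at most $L$ bits before and after the binary point, and that $\|M(x)^{-1}\|\leq2^{L}$ on $Q$. Put
\[
G(x)=CM(x)^{-1}B.
\]
\end{assumption}

Let $\cP_{d}$ be the space of real polynomials of degree at most $d$ on $\R^{k}$, and write $[M(x),-B]=\sum_{\alpha}x^{\alpha}A_{\alpha}$. Define $\cN_{d}$ to be the complex vector space of real-linear maps $w:\cP_{d}\to\C^{s+q}$ such that
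\begin{equation}\label{eq:relations}
\sum_{\alpha}A_{\alpha}w(x^{\alpha}P)=0\quad\text{for all }P\in\cP_{d-e}.
\end{equation}
There is no condition if $d<e$, so $\cN_{0}=\C^{s+q}$. If $[M(x),-B]u=0$ at a point $x$, then the map $P\mapsto P(x)u$ belongs to $\cN_{d}$. For $\phi\in\cP_{r}$, the formula $(S_{\phi}w)(P)=w(\phi P)$ defines a linear map $S_{\phi}:\cN_{d+r}\to\cN_{d}$.

The gain of a factor $r$ comes from the exponent $k-1$ in the next lemma.

\begin{lem}\label{lem:dim}
(Dimension count) We have $\dim\cN_{d}\leq se(d+1)^{k-1}+q(d+1)^{k}$.
\end{lem}

\begin{proof}
Let $P$ be a monomial of degree at most $d-e$. Since $A_{0}=[I,-B]$, equation \eqref{eq:relations} expresses the first $s$ entries of $w(P)$ through its last $q$ entries and the values of $w$ on monomials of higher degree. The free coordinates of $w$ are therefore the last $q$ entries at every monomial, and the first $s$ entries at the monomials of degree greater than $d-e$.
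\end{proof}

Let $N=\dim\cP_{r}\geq r^{k}/k!$. Let $J$ be a large constant multiple of $L$, to be fixed in the proof of Theorem \ref{thm:partition}. By Lemma \ref{lem:dim},
\begin{equation}\label{eq:mu}
\mu:=8+\frac{8}{N}\sum_{j=1}^{J}\dim\cN_{rj}=O\big(L^{k+1}(s/r+q)\big).
\end{equation}
We regard a basis $p=(p_{1},\dots,p_{N})$ of $\cP_{r}$ as a column vector. Note that $p(x)\neq0$ for every $x$. Products of $j$ basis elements span $\cP_{rj}$, so
\[
\|w\|_{j}^{2}=\sum_{i_{1},\dots,i_{j}}\|w(p_{i_{1}}\cdots p_{i_{j}})\|^{2}
\]
defines a Hilbert norm on $\cN_{rj}$. Using these norms, define a real positive semidefinite $N\times N$ matrix $R(p)$ by
\[
\xi^{T}R(p)\xi=\sum_{j=1}^{J}\big\|S_{\xi^{T}p}:\cN_{rj}\to\cN_{r(j-1)}\big\|_{F}^{2}\qquad(\xi\in\R^{N}).
\]

\begin{lem}\label{lem:rank}
(Trace and low rank) For every basis $p$, the following hold.
\begin{enumerate}
\item $\tr R(p)=\sum_{j=1}^{J}\dim\cN_{rj}$.
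\item For $\phi=\xi^{T}p$, the map $\cN_{rJ}\to\C^{s+q}$ given by $w\mapsto w(\phi^{J})$ is within $32^{-J}$ in operator norm of a map of rank at most $1024\,\xi^{T}R(p)\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $\|w\|_{j}^{2}=\sum_{i}\|S_{p_{i}}w\|_{j-1}^{2}$. Sum this over an orthonormal basis of $\cN_{rj}$, and then over $j$.

(2) The map is $S_{1}\cdots S_{J}$, where $S_{j}$ is $S_{\phi}$ acting on $\cN_{rj}$. Obtain $S_{j}'$ from $S_{j}$ by setting the singular values above $1/32$ to zero. Then $\|S_{j}'\|\leq1/32$, and $S_{j}-S_{j}'$ has rank at most $1024\|S_{j}\|_{F}^{2}$. Replacing the factors one at a time shows that the rank of $S_{1}\cdots S_{J}-S_{1}'\cdots S_{J}'$ is at most the sum of these ranks.
\end{proof}

By (1), most directions $\xi$ give low rank in (2). To use this at a point $x$, we need such a direction to be correlated with $p(x)$. We arrange this by repeatedly shrinking the directions in which $R(p)$ is large.

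\begin{algorithm}\label{alg:rescale}
(Rescaling the basis) Let $p^{0}$ be the monomial basis of $\cP_{r}$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Find a symmetric dyadic matrix $R_{t}$, with entries of $O(L)$ bits, such that $R(p^{t})\preceq R_{t}\preceq R(p^{t})+I$.
\item Set $Y_{t}=(I+R_{t}/\mu)^{-1}$ and $p^{t+1}=Y_{t}p^{t}$.
\end{enumerate}
\end{algorithm}

Lemma \ref{lem:rank}(1) and \eqref{eq:mu} give $\tr R_{t}\leq\mu N/8$. Hence
\begin{equation}\label{eq:Y}
0\prec Y_{t}\preceq I,\qquad Y_{t}R(p^{t})Y_{t}\preceq\mu I,\qquad\det Y_{t}\geq\exp(-N/8).
\end{equation}
Call a point $x$ \emph{good at time $t$} if $\|p^{t+1}(x)\|\geq\frac{1}{2}\|p^{t}(x)\|$.

Some points may never be good, so we allow small shifts. Choose a power of two $h=2^{-O(L)}$ so small that the grid $\Delta=h\{1,\dots,2kr\}^{k}$ lies in $Q$ and
\begin{equation}\label{eq:shift}
\|M(x+y)^{-1}\|\leq2^{L+1},\quad\|G(x+y)-G(x)\|\leq2^{-L-1}\quad(x\in Q,\ y\in\Delta).
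\end{equation}
This is possible because $M$ has Lipschitz constant $2^{O(L)}$ on $[-2,2]^{k}$.

\begin{lem}\label{lem:good}
(Every point is often good) There is $T=O(rL)$ such that for every $x\in Q$, at least a quarter of the pairs $(t,y)\in\{0,\dots,T-1\}\times\Delta$ make $x+y$ good at time $t$.
\end{lem}

\begin{proof}
The coefficient matrix of the final basis has determinant at least $\exp(-NT/8)$. By Hadamard's inequality, some element $P$ of this basis has a coefficient of modulus at least $\exp(-T/8)/\sqrt{N}\geq2^{-T/4}/\sqrt{N}$.

Take a univariate polynomial of degree at most $r$, and $r+1$ points of $[-2,2]$ at mutual distances at least $h$. By Lagrange interpolation, each coefficient is bounded by $(r+1)(3/h)^{r}=2^{O(rL)}$ times the largest modulus of a value at these points. So at all but $r$ of any $2kr$ such points, the value has modulus at least $2^{-O(rL)}$ times that of the largest coefficient.

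Substitute the coordinates of $x+y$ into $P$ one at a time. Each time, apply this fact to the univariate coefficient polynomial that contains the largest coefficient. For a fraction at least $(1-\frac{1}{2k})^{k}\geq\frac{1}{2}$ of the $y\in\Delta$, we get
\[
|P(x+y)|\geq2^{-T/4-O(rL)},
\]
with a constant independent of $T$. Fix such a $y$. The sequence $\|p^{t}(x+y)\|$ starts at no more than $2^{r}\sqrt{N}$, never increases, and is at least halved whenever $x+y$ is not good. It ends at no less than $|P(x+y)|$. So $x+y$ fails to be good at most $T/4+O(rL)$ times. This is at most $T/2$ if $T$ is a large enough multiple of $rL$.
\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{thm:partition}
(Partition theorem) Under Assumption \ref{ass:system}, there are an arrangement of $O(L^{2})$ polynomials of degree at most $r$ and size $(rL)^{O(1)}$, and an integer
\[
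\rho=O\big(L^{k+1}(s/r+q)\big),
\]
with the following property. For each cell there is a unitary $n\times n$ matrix such that the orthogonal projector $\Pi$ onto its first $\rho$ columns satisfies
\[
\|(I-\Pi)G(x)\|\leq2^{-L}\quad\text{for all }x\text{ in the cell}.
\]
The arrangement, and the unitary matrices to accuracy $2^{-L}$, can be computed in time $s^{\beta}(rL)^{O(1)}$ with probability at least $1-2^{-L}$.
\end{thm}

\begin{proof}
Run Algorithm \ref{alg:rescale} with $T$ from Lemma \ref{lem:good}. Let $m\geq k+1$ be a large constant multiple of $L$. Each failure probability below can be made smaller than any fixed power of $2^{-L}$ by enlarging constants.

\textbf{Step 1: The arrangement.} Draw $m$ pairs $(t,y)$ uniformly and independently. Whether $x+y$ is good at time $t$ is determined by the sign of a polynomial of degree at most $2r$ in $x$. By Lemma \ref{lem:good}, (T2) and (T3), we may assume that
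\begin{equation}\label{eq:hit}
\text{for every }x\in Q,\text{ some drawn pair }(t,y)\text{ makes }x+y\text{ good at time }t.
\end{equation}
For each drawn pair, draw $m$ standard Gaussian vectors $g\in\R^{N}$, rounded to a grid of sufficiently fine mesh $2^{-O(L)}$. Our list consists of the resulting $m^{2}$ polynomials $g^{T}p^{t}(x+y)$.

The resultant of any $k+1$ of them, homogenized to degree $r$, is a polynomial of degree $(k+1)r^{k}$ in the vectors $g$. It is not identically zero, because each $p^{t}(\cdot+y)$ is a basis of $\cP_{r}$. By the Schwartz--Zippel lemma we may assume that none of these resultants vanishes. The list is then an arrangement.

Fix a drawn pair, and put $\nu(x)=p^{t}(x+y)/\|p^{t}(x+y)\|$. Suppose $\|\nu(x)-\nu(x')\|>1/8$. With probability bounded below by an absolute constant, a Gaussian vector has inner product at least $1$ with $\nu(x)$ and at most $-1$ with $\nu(x')$. After rounding, it still satisfies $g^{T}\nu(x)>0>g^{T}\nu(x')$. By (T2), these last events, indexed by $(x,x')$, have $\pi(m)=O(mr)^{2k}$. By (T3) we may assume that all of them are hit. Points that a polynomial of the list separates strictly share no cell. Thus, for every drawn pair,
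\begin{equation}\label{eq:diam}
\|\nu(x)-\nu(x')\|\leq1/8\quad\text{whenever }x\text{ and }x'\text{ lie in a common cell}.
\end{equation}

\textbf{Step 2: The subspaces.} Given a cell, find a rational point $x_{0}$ in it and a pair $(t,y)$ as in \eqref{eq:hit} for $x_{0}$. Let $\xi=\lambda Y_{t}\nu(x_{0})$, where $\lambda\in[\frac{1}{2},1]$ is chosen to make $\xi$ rational, and let $\phi=\xi^{T}p^{t}$. By \eqref{eq:Y} and goodness,
\[
\xi^{T}R(p^{t})\xi\leq\mu\quad\text{and}\quad\nu(x_{0})^{T}Y_{t}\nu(x_{0})\geq\|Y_{t}\nu(x_{0})\|^{2}\geq\tfrac{1}{4}.
\]
Together with \eqref{eq:diam}, this gives
\begin{equation}\label{eq:peak}
\phi(x+y)\geq\tfrac{1}{16}\|p^{t}(x+y)\|\quad\text{for all }x\text{ in the cell}.
\end{equation}

Give $\cN_{rJ}$ the norm defined by $p^{t}$, and define $\Psi:\cN_{rJ}\to\C^{n}$ by $\Psi w=[C,0]\,w(\phi^{J})$. Let $\rho=\min(n,\lceil1024\mu\rceil)$. By Lemma \ref{lem:rank}(2), all but $\rho$ singular values of $\Psi$ are at most $32^{-J}\|C\|$. Diagonalize $\Psi\Psi^{*}$ by (T1) with backward error at most $32^{-2J}$, and sort the computed eigenvalues in decreasing order. The projector $\Pi$ onto the first $\rho$ columns of the unitary matrix satisfies
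\[
\|(I-\Pi)\Psi\|\leq(\|C\|+2)32^{-J}.
\]

Let $x$ lie in the cell and let $v\in\C^{q}$ be a unit vector. Put $u=(M(x+y)^{-1}Bv,v)$, and let $w\in\cN_{rJ}$ be the map $P\mapsto P(x+y)u$. Then
\[
\|w\|_{J}=\|p^{t}(x+y)\|^{J}\|u\|\quad\text{and}\quad\Psi w=\phi(x+y)^{J}G(x+y)v.
\]
By \eqref{eq:peak},
\[
\|(I-\Pi)G(x+y)v\|\leq2^{-J}(\|C\|+2)\|u\|\leq2^{O(L)-J},
\]
where the constant does not depend on $J$. Fix $J=O(L)$ so that this is at most $2^{-L-1}$. The required bound at $x$ follows from \eqref{eq:shift}.

\textbf{Step 3: The cost.} Since $N\leq(r+1)^{k}$ and each $R_{t}$ has entries of $O(L)$ bits, the matrices $Y_{t}$ and the bases $p^{t}$ are rational of size $(rL)^{O(1)}$. We compute them exactly from the $R_{t}$. By (T2), the cells, the points $x_{0}$ and the vectors $\xi$ take time $(rL)^{O(1)}$. It remains to approximate $R(p)$ and $\Psi\Psi^{*}$ for $p=p^{t}$.

Let $E_{j}$ be the matrix taking the free coordinates of $w\in\cN_{rj}$ to its values on all monomials. Back substitution as in Lemma \ref{lem:dim} computes $E_{j}$ exactly, with $(rL)^{O(1)}$ matrix products and entries of $(rL)^{O(1)}$ bits. It contains an identity block, so $E_{j}^{*}E_{j}\succeq I$. In the free coordinates, the norm $\|\cdot\|_{j}$ has Gram matrix
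\[
\Omega_{j}=E_{j}^{*}(K_{j}\otimes I)E_{j},
\]
where $K_{j}$ is the coefficient matrix of the polynomial $(\sum_{i}p_{i}(x)p_{i}(x'))^{j}$. The matrix $K_{j}$ is rational and positive definite, of total size $(rL)^{O(1)}$. Hence the norms of $K_{j}^{\pm1}$, and then those of $\Omega_{j}^{\pm1}$, are at most $2^{(rL)^{O(1)}}$.

In these coordinates, the $(i,i')$ entry of $R(p)$ is
\[
\operatorname{Re}\sum_{j}\tr\big(\Omega_{j}^{-1}S_{p_{i}}^{*}\Omega_{j-1}S_{p_{i'}}\big),
\]
and the matrix diagonalized in Step 2 is $\Psi\Omega_{J}^{-1}\Psi^{*}$, where stars now denote conjugate transposes. All these matrices have order $s(rL)^{O(1)}$, and a working precision of $(rL)^{O(1)}$ bits suffices. The time bound follows from (T1).
\end{proof}

\section{Level sets of an eigenvalue surface}\label{sec:level}

In this section, we reduce the inequality $f(x)\leq l$ to inequalities for matrices of polylogarithmic order. Compressing $H(x)$ to a subspace can only raise its smallest eigenvalue. So it is enough that the subspace contains one vector of low Rayleigh quotient whenever $f(x)\leq l$. Inverse iteration supplies that vector.

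\begin{prop}\label{pro:compress}
(One compression) Let $H$ be as in Definition \ref{def:surface}, but allow $\sum_{\alpha}\|H_{\alpha}\|\leq2$. Let $|l|\leq2$, $0<\eta<1$, $1\leq r\leq n$ and $L\geq e+\log_{2}(n/\eta)$. In time $n^{\beta}(rL)^{O(1)}$, with probability at least $1-2^{-L}$, one can compute an arrangement of $O(L^{2})$ polynomials of degree at most $r$ and size $(rL)^{O(1)}$, and for each cell a matrix $W$ with $O(L^{k+3}n/r)$ orthonormal columns, such that on the cell
\[
f(x)\leq l\quad\Longrightarrow\quad\lambda_{\min}(W^{*}H(x)W)\leq l+3\eta.
\]
The matrix $W$ is computed to accuracy $2^{-L}$, and may be given any larger number of columns up to $n$.
\end{prop}

\begin{proof}
Let $m$ be a large constant multiple of $L$, and let $B_{0}$ be an $n\times m$ matrix of independent random signs. Let $P_{x}$ be the spectral projector of $H(x)$ for the interval $[f(x),f(x)+\eta]$. We first show that, with probability at least $1-2^{-L-1}$,
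\begin{equation}\label{eq:start}
\text{for every }x\in Q,\text{ some column }u\text{ of }B_{0}\text{ has }\|P_{x}u\|\geq\tfrac{1}{2}.
\end{equation}
Take $2^{O(L)}$ points $x'\in Q$ such that every $x\in Q$ has $\|H(x)-H(x')\|\leq\eta/(10\sqrt{n})$ for one of them. At each $x'$ fix a unit eigenvector $v'$ for $f(x')$. A column $u$ has $\mathbb{E}|v'^{*}u|^{2}=1$ and $\mathbb{E}|v'^{*}u|^{4}\leq3$. By the Paley--Zygmund inequality, $|v'^{*}u|^{2}\geq\frac{1}{2}$ with probability at least $\frac{1}{12}$. By a union bound we may assume that every $x'$ has such a column. Now $\|(H(x)-f(x)I)v'\|\leq\eta/(5\sqrt{n})$, so $\|(I-P_{x})v'\|\leq1/(5\sqrt{n})$. Therefore $\|P_{x}u\|\geq|v'^{*}u|-\frac{1}{5}\geq\frac{1}{2}$, which is \eqref{eq:start}.

Put $K(x)=H(x)-(l+2\eta)I$, so that $\|K(x)\|\leq6$. For the $O(L)$ numbers $\tau\in\{\eta,2\eta,4\eta,\dots\}$ with $\tau\leq3$, put
\[
F_{\tau}(x)=\tau\big(K(x)+(3+\mathrm{i})\tau I\big)^{-1}.
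\]
Since $K(x)$ is Hermitian, $\|F_{\tau}(x)\|\leq1$. Let $G(x)$ consist of the blocks $F_{\tau}(x)^{m}B_{0}$ placed side by side.

Suppose $f(x)\leq l$. Choose $\tau$ with $\lambda_{\min}(K(x))\in[-4\tau,-2\tau]$, and choose $u$ by \eqref{eq:start}. On the range of $P_{x}$, the eigenvalues of $K(x)$ lie in $[-4\tau,-\tau]$, so those of $F_{\tau}(x)$ have modulus at least $5^{-1/2}$. On the positive eigenspace of $K(x)$, they have modulus at most $10^{-1/2}$. The column $v=F_{\tau}(x)^{m}u$ of $G(x)$ thus satisfies
\[
\|v\|\geq\tfrac{1}{2}5^{-m/2}\quad\text{and}\quad\frac{v^{*}K(x)v}{\|v\|^{2}}\leq24n\,2^{-m}\leq\frac{\eta}{2}.
\]
So there is $L_{1}=O(L)$, with $L_{1}\geq L$, such that every vector within $2^{-L_{1}}$ of $v$ is nonzero and has Rayleigh quotient at most $\eta$ for $K(x)$. It is enough to approximate the columns of $G(x)$ to that accuracy.

The equations $F_{\tau}(x)^{-1}v_{\tau,j}=v_{\tau,j-1}$ for $j=1,\dots,m$, with inputs $v_{\tau,0}$ in the range of $B_{0}$ and output $\sum_{\tau}v_{\tau,m}$, express $G$ as $CM^{-1}B$. Here $M$ is block bidiagonal, of degree at most $e$ and order $s=O(nL^{2})$, and $q=O(L^{2})$ with $q\leq s$. The inverse of $M(x)$ is a direct sum of block triangular Toeplitz matrices whose blocks are powers of $F_{\tau}(x)$, so $\|M(x)^{-1}\|\leq m$.

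Multiply $M$ and $B$ on the left by $M(0)^{-1}$ and round to $O(L)$ bits, keeping the constant coefficient equal to $I$. This changes $G$ by at most $2^{-L_{1}-1}$ on $Q$. Assumption \ref{ass:system} now holds with $L$ replaced by some $L_{2}=O(L)$ with $L_{2}>L_{1}$. Apply Theorem \ref{thm:partition}, and let $W$ consist of $\rho$ or more leading columns of the unitary matrix of the cell. We have $\rho=O(L^{k+1}(nL^{2}/r+L^{2}))=O(L^{k+3}n/r)$.
\end{proof}

For the rest of the paper, $f$ is an eigenvalue surface, $0<\epsilon\leq\frac{1}{2}$, and
\[
L=e+\lceil\log_{2}(n/\epsilon)\rceil.
\]
Levels and points supplied as input have $O(L)$ bits.

\begin{thm}\label{thm:level}
(Computing a level set) Let $|l|\leq1$. In time $n^{\beta}L^{O(1)}$, with probability at least $1-\epsilon$, one can compute at most $n^{k+\delta}$ pairs of closed semialgebraic sets $X_{v}\subset Q_{v}\subset Q$, each of size $L^{O(1)}$, such that:
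\begin{enumerate}
\item The $Q_{v}$ cover $Q$, and $Q_{v}\cap\lev_{\leq l}f\subset X_{v}\subset\lev_{\leq l+\epsilon}f$.
\item At most $n^{k+\delta}$ pairs of the $Q_{v}$ intersect, and these pairs are listed.
\item Given $x\in Q$, a set $Q_{v}$ containing $x$ can be found in time $L^{O(1)}$.
\end{enumerate}
The connected components of $X=\bigcup_{v}X_{v}$ are computed as well.
\end{thm}

\begin{proof}
We may take $\epsilon$ to be a power of two. Put $\eta=\epsilon/(5L)$. We use Proposition \ref{pro:compress} with $L$ replaced by a large constant multiple. This gives enough accuracy for the rounding below, and makes all $2^{O(L)}$ calls succeed with probability at least $1-\epsilon$.

Each call divides the order of the matrix by $R=r/(C_{0}L^{k+3})$, for a constant $C_{0}$. By Lemma \ref{lem:overlay}, any two of the resulting arrangements have $O(L^{2}r)^{k}$ intersecting pairs of cells. Take $r$ to be a fixed power of $L$, so large that $R\geq2$ and this number of pairs is at most $R^{k+\delta}$. In particular each arrangement has at most $R^{k+\delta}$ cells. Let $n_{0}=n$ and $n_{i+1}=\lfloor n_{i}/R\rfloor$, and let $d$ be the first index with $n_{d}<r$. Then $R^{d}\leq n$ and $d\leq L$.

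We build a tree of depth $d$. A node $v$ at depth $i$ carries a set $Q_{v}$ and a Hermitian matrix polynomial $H_{v}$ of order $n_{i}$. The root carries $Q$ and $H$. If $i<d$, apply Proposition \ref{pro:compress} to $H_{v}$ at the level $l+4i\eta$. Each cell gives a child. Its set is the intersection of $Q_{v}$ with the cell. Its matrix is $W^{*}H_{v}W$, with coefficients rounded to Hermitian matrices of $O(L)$ bits so that the norms of the errors sum to at most $\eta$. The sums of the coefficient norms stay below $2$, and the levels stay in $[-2,2]$.

By induction, for $v$ at depth $i$ and $x\in Q_{v}$,
\[
\lambda_{\min}(H_{v}(x))\geq f(x)-i\eta,\qquad f(x)\leq l\ \Longrightarrow\ \lambda_{\min}(H_{v}(x))\leq l+4i\eta.
\]
For each leaf put $X_{v}=\{x\in Q_{v}:\lambda_{\min}(H_{v}(x))\leq l+4d\eta\}$. This proves (1). The condition on $H_{v}(x)$ says that some leading principal minor of $H_{v}(x)-(l+4d\eta)I$ is nonpositive. Since $n_{d}<r=L^{O(1)}$, both $Q_{v}$ and $X_{v}$ have size $L^{O(1)}$.

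There are at most $R^{(k+\delta)i}$ nodes at depth $i$. As $k+\delta\leq\beta$, the time is at most
\[
\sum_{i=0}^{d}R^{(k+\delta)i}(n/R^{i})^{\beta}L^{O(1)}\leq n^{\beta}L^{O(1)}.
\]

For (2), list the intersecting pairs depth by depth, including the pairs $(v,v)$. If two nodes intersect, so do their parents. Each listed pair has $L^{O(1)}$ pairs of children, which we test by (T2), and at most $R^{k+\delta}$ of these intersect. For (3), descend the tree by evaluating signs at $x$.

Finally, compute the $L^{O(1)}$ components of each $X_{v}$. Form a graph on them by joining those that intersect, testing only the listed pairs of leaves. There are finitely many of these sets and they are closed, so the components of the graph are those of $X$.
\end{proof}

The exponent $k$ in the number of pieces cannot be lowered.

\begin{example}
(Tightness in Theorem \ref{thm:level}) Let $H$ be diagonal with entries $(x_{i}-j/m)^{2}/(4k)$ for $1\leq i\leq k$ and $0\leq j\leq m$, so that $n=k(m+1)$. Take $l=0$ and $\epsilon=1/(32km^{2})$. The sets $Q_{v}\setminus X_{v}$ avoid the hyperplanes $x_{i}=j/m$, and they cover the centers of the $m^{k}$ cubes that these hyperplanes enclose. Each of the sets has $L^{O(1)}$ components. So at least $n^{k}/L^{O(1)}$ pieces are needed.
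\end{example}

\section{A global mountain pass algorithm}\label{sec:global}

In this section, we use the level sets to solve the mountain pass problem. Two difficulties noted in \cite{BP12} are choosing the levels and deciding whether two points lie in the same component. Theorem \ref{thm:level} settles the second up to $\epsilon$, and bisection then settles the first.

\subsection{The optimal mountain pass}

\begin{algorithm}\label{alg:global}
(Global level set algorithm) Set $l_{-}=-1$ and $l_{+}=1$, and let $\gamma$ be the segment from $a$ to $b$. While $l_{+}-l_{-}>\epsilon/2$:
\begin{enumerate}
\item Let $l=\frac{1}{2}(l_{-}+l_{+})$. Compute $X$ by Theorem \ref{thm:level}, with $\epsilon/(4L)$ in place of $\epsilon$.
\item If $a$ and $b$ lie in one component of $X$, set $l_{+}=l$ and let $\gamma$ be a path joining them in $X$. Otherwise set $l_{-}=l$.
\end{enumerate}
\end{algorithm}

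\begin{thm}\label{thm:pass}
(Globally optimal mountain pass) For every eigenvalue surface $f$ and all $a,b\in Q$, Algorithm \ref{alg:global} runs in time $n^{\beta}L^{O(1)}$. With probability at least $1-\epsilon$, it ends with
\[
l_{-}\leq c\leq\max_{t}f(\gamma(t))\leq l_{-}+\epsilon.
\]
The path $\gamma$ is returned as a sequence of semialgebraic arcs of size $L^{O(1)}$.
\end{thm}

\begin{proof}
There are at most $L+2$ rounds, so all of them succeed with the stated probability. We claim that $l_{-}\leq c$, and that $f\leq l_{+}+\epsilon/2$ on $\gamma$. Both hold at the start because $|f|\leq1$. Both are preserved because $\lev_{\leq l}f\subset X\subset\lev_{\leq l+\epsilon/2}f$.

To construct $\gamma$, take a path in the graph from the proof of Theorem \ref{thm:level}. By (T2), choose a point in the intersection of each two consecutive sets, and join consecutive points within the set that contains both. Each arc takes time $L^{O(1)}$.
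\end{proof}

\subsection{The saddle point}

The position of the bottleneck can jump under arbitrarily small changes of $H$, for instance when two passes have the same height. We therefore compute the bottleneck of a nearby function. For $\theta\in\R^{k}$, let
\[
f_{\theta}(x)=f(x)+\theta^{T}x=\lambda_{\min}\big(H(x)+(\theta^{T}x)I\big),
\]
and let $c(\theta)$ be its mountain pass level. Then $|c(\theta)-c(\theta')|\leq\|\theta-\theta'\|_{1}$. In this subsection we assume that
\begin{equation}\label{eq:barrier}
c\geq\max(f(a),f(b))+\epsilon.
\end{equation}
On the cube $\Theta=(-\frac{\epsilon}{4k},\frac{\epsilon}{4k})^{k}$ we then have $c(\theta)>\max(f_{\theta}(a),f_{\theta}(b))$.

The function $f$ is the minimum of the polynomials $v^{*}H(x)v$ over unit vectors $v$. So $f-\Lambda\|x\|^{2}$ is concave on $[-2,2]^{k}$ for some $\Lambda>0$. For $x\in Q$, the set
\[
\partial f_{\theta}(x)=\{\zeta:f_{\theta}(x')\leq f_{\theta}(x)+\zeta^{T}(x'-x)+\Lambda\|x'-x\|^{2}\text{ for all }x'\in[-2,2]^{k}\}
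\]
is therefore nonempty, compact and convex, and upper semicontinuous in $x$. Call $x$ \emph{critical} if some $\zeta\in\partial f_{\theta}(x)$ has $\zeta^{T}(y-x)\geq0$ for all $y\in Q$. If $x$ is critical and $x'$ lies in the same relatively open face of $Q$, then
\begin{equation}\label{eq:flat}
f_{\theta}(x')\leq f_{\theta}(x)+\Lambda\|x'-x\|^{2}.
\end{equation}
Let $\Sigma$ be the semialgebraic set of pairs $(\theta,f_{\theta}(x))$ such that $x$ is critical for $f_{\theta}$.

\begin{lem}\label{lem:gradient}
(The bottleneck as a gradient) The set $\Sigma$ has finitely many points over each $\theta$, and it contains the graph of $c(\cdot)$ over $\Theta$. For almost every $\theta\in\Theta$, the gradient $\nabla c(\theta)$ exists and is a bottleneck of $f_{\theta}$.
\end{lem}

\begin{proof}
The critical points in one face form a finite union of connected smooth manifolds. By \eqref{eq:flat}, used in both directions, $f_{\theta}$ is constant on each of them. This proves finiteness.

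Fix $\theta\in\Theta$. If $x$ is not critical, the minimax theorem gives $y\in Q$ with $\zeta^{T}(y-x)<0$ for all $\zeta\in\partial f_{\theta}(x)$. For a small $\lambda>0$ and all $x'\in Q$ near $x$, the vector $d=\lambda(y-x')$ then satisfies
\[
x'+d\in Q,\qquad\zeta^{T}d+\Lambda\|d\|^{2}<0\quad\text{for all }\zeta\in\partial f_{\theta}(x').
\]
These conditions on $d$ are convex, and they survive multiplication of $d$ by a number in $(0,1]$. Patch the local choices together by a partition of unity. Then multiply by a continuous factor in $[0,1]$ that vanishes exactly at $a$, at $b$ and on the closed critical set. We obtain a continuous map $\psi:Q\to Q$ that fixes those points and strictly decreases $f_{\theta}$ at all others.

For $l>c(\theta)$, the components of $a$ in $\lev_{\leq l}f_{\theta}$ are nested compact connected sets containing $b$. Their intersection is connected. So $a$ and $b$ lie in one component of the semialgebraic set $\lev_{\leq c(\theta)}f_{\theta}$, and a path joins them there. After applying $\psi$, every point of this path with value $c(\theta)$ is critical. Hence the compact set $Z(\theta)$ of critical points with value $c(\theta)$ is nonempty. If it is a single point, the parts of the path before its first visit and after its last visit show that this point is a bottleneck.

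In particular, the graph of the continuous function $c(\cdot)$ lies in $\Sigma$. Over each cell of a cylindrical decomposition adapted to $\Sigma$ and $\Theta$, it must coincide with one of the finitely many sections. So $c(\cdot)$ and $Z(\cdot)$ are semialgebraic.

Let $x(\theta)\in Z(\theta)$ be a semialgebraic selection. Near almost every $\theta$, both $c(\cdot)$ and $x(\cdot)$ are continuously differentiable, and $x(\cdot)$ stays in one face. By \eqref{eq:flat},
\begin{align*}
c(\theta')&=f_{\theta}(x(\theta'))+(\theta'-\theta)^{T}x(\theta')\\
&\leq c(\theta)+(\theta'-\theta)^{T}x(\theta)+o(\|\theta'-\theta\|).
\end{align*}
Thus $\nabla c(\theta)=x(\theta)$. Applying this to the lexicographically smallest and largest selections shows that $Z(\theta)=\{\nabla c(\theta)\}$ almost everywhere.
\end{proof}

\begin{thm}\label{thm:saddle}
(Locating the bottleneck) Suppose \eqref{eq:barrier} holds. In time $n^{\beta}L^{O(1)}$, with probability at least $1-\epsilon$, one can compute a point within $\epsilon$ of a bottleneck of $f_{\theta}$, for some $\theta$ with $\|\theta\|_{1}\leq\epsilon$.
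\end{thm}

\begin{proof}
Consider a line parallel to the $i$th coordinate vector $\mathbf{e}_{i}$. Since $f(x)$ is the least root of $\det(H(x)-\lambda I)$, the part of $\Sigma$ over this line is defined by a formula with boundedly many variables and polynomials, of degree $O(ne)$. Its fibers are finite, so by (T2) it lies in a plane algebraic curve of degree $(ne)^{O(1)}$. The part of the line in $\Theta$ therefore splits into $(ne)^{O(1)}$ intervals on each of which $c(\cdot)$ is convex or concave. As $|\partial_{i}c|\leq1$, the total variation of $\partial_{i}c$ there is at most $2^{O(L)}$.

Draw $\theta$ uniformly from $\frac{1}{2}\Theta$. For $0<h<\epsilon/(8k)$, integration along these lines gives
\[
\mathbb{E}\left|\frac{c(\theta+h\mathbf{e}_{i})-c(\theta)}{h}-\partial_{i}c(\theta)\right|\leq2^{O(L)}h.
\]
By Markov's inequality, there is $h=2^{-O(L)}$ for which all $k$ errors are at most $\epsilon/(2k)$, with probability at least $1-\epsilon/2$.

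Compute the $k+1$ values of $c(\cdot)$ to accuracy $h\epsilon/(4k)$ by Theorem \ref{thm:pass}, after halving the matrices to restore the normalization. This reads only $O(L)$ bits of $\theta$, and fails with probability at most $\epsilon/2$. The vector of difference quotients is within $\epsilon$ of $\nabla c(\theta)$, and Lemma \ref{lem:gradient} applies.
\end{proof}

\subsection{Pseudospectra}

We return to the motivating example. Write $\Lambda_{l}(A)=\{z\in\C:\sigma_{\min}(A-zI)\leq l\}$.

\begin{cor}\label{cor:pseudo}
(Pseudospectra to high accuracy) Let $A\in\C^{n\times n}$ with $\|A\|\leq1$. Each of the following takes time $n^{\beta}\log^{O(1)}(n/\epsilon)$ and succeeds with probability at least $1-\epsilon$.
\begin{enumerate}
\item For any $\beta>\omega$: given $l\in[0,2]$, compute a set $X$ with $\Lambda_{l}(A)\subset X\subset\Lambda_{l+\epsilon}(A)$, and its components.
\item For any $\beta>\omega$: given two points of the unit disc, compute to within $\epsilon$ the least $l$ for which they lie in one component of $\Lambda_{l}(A)$.
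\item For any $\beta>3$: build a data structure that returns $\sigma_{\min}(A-zI)$ to within $\epsilon$, for any $|z|\leq3$, in time $\log^{O(1)}(n/\epsilon)$.
\end{enumerate}
\end{cor}

\begin{proof}
Put $z=3(x_{1}+\mathrm{i}x_{2})$ and $H(x)=\frac{1}{31}(A-zI)^{*}(A-zI)$. This satisfies Definition \ref{def:surface}, and the image of $Q$ contains $\Lambda_{2}(A)$, which contains the unit disc. An error of $\epsilon^{2}/31$ in $f$ causes an error of at most $\epsilon$ in $\sigma_{\min}$. Given points may be rounded, because $\sigma_{\min}(A-zI)$ is $1$-Lipschitz in $z$. Since $\omega\geq2$, parts (1) and (2) follow from Theorems \ref{thm:level} and \ref{thm:pass} with $k=2$.

For (3), apply Theorem \ref{thm:level} with $k=3$ and $l=0$ to $\frac{1}{2}(H(x)-x_{3}I)$. To answer a query, bisect on $x_{3}$. Each step locates a set $Q_{v}$ and tests membership in $X_{v}$.
\end{proof}

\begin{rem}
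(The largest eigenvalue) Theorem \ref{thm:pass} also holds for $\lambda_{\max}(H(x))$. Apply Theorem \ref{thm:level} to $-H/2$, at level $-(l+\epsilon)/2$ and with accuracy $\epsilon/4$. The closure of $Q_{v}\setminus X_{v}$ contains the points of $Q_{v}$ where $\lambda_{\max}\leq l$, and $\lambda_{\max}\leq l+\epsilon$ on it. These closures can replace the sets $X_{v}$.
\end{rem}

\section{Conclusion}

For eigenvalue surfaces, a level set method can be both fast and globally correct. Algorithm \ref{alg:global} returns an $\epsilon$-optimal mountain pass from any pair of endpoints, at a cost polynomial in the number of digits requested, even when the saddle point is degenerate or nonsmooth. With two parameters the cost is nearly that of one matrix multiplication.

These are complexity bounds, and we have not implemented the algorithm. The power of $L$ is large, and it grows as $\beta$ approaches $k$. It would be useful to know whether a simple adaptive reduced basis method attains the dimension bound of Theorem \ref{thm:partition}. We also do not know whether randomness can be removed, or whether the exponent $3$ in Corollary \ref{cor:pseudo}(3) can be lowered to $\omega$.

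\end{document}
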